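# Scale-Free Regulated State Synchronization with Unmeasured Non-Uniform Input Delays: The Threshold $\bar\kappa\omega_{\max}=\pi$ for Linear Time-Invariant Protocols on Undirected Networks and Networks with Bounded Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical, stabilizable and detectable discrete-time agents with eigenvalues in the closed unit disc and unknown constant input delays of at most $\bar\kappa$ steps. All agents run one linear time-invariant protocol with additional information exchange. The protocol must make the closed loop internally stable for arbitrary edge weights, and it does not measure the delayed input. Let $\omega_{\max}$ be the largest undamped frequency of the agent, and suppose $0<\omega_{\max}<\pi$. On undirected networks of arbitrary size, such a protocol exists if $\bar\kappa\omega_{\max}<\pi$ and does not exist if $\bar\kappa\omega_{\max}>\pi$. The same threshold holds on directed networks with cycles of length at most $c$, for every finite $c\ge2$. On acyclic networks every delay bound can be tolerated. With no bound on cycle length, not even $\bar\kappa=1$ can be tolerated. The case $\bar\kappa\omega_{\max}=\pi$ is not decided.

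## 1 Introduction

Input delays limit the synchronization of multi-agent systems (MAS). Integrator agents were treated in [4, 5]. Higher-order agents were treated in [6] for a common delay and in [7] for non-uniform delays, with protocols that use information on the Laplacian spectrum.

Liu, Nojavanzadeh, D. Saberi, A. Saberi and Stoorvogel [1] removed the need for this information by letting neighbors exchange protocol variables. Their *scale-free* protocol works on all rooted networks if $\bar\kappa\omega_{\max}<\pi/2$. Continuous-time and heterogeneous versions are given in [2, 3]. In these designs the protocol of agent $i$ is fed the delayed input $u_i(k-\kappa_i)$. When $\kappa_i$ is unknown, this signal has to be measured at the actuator.

For a single plant, the limits of linear time-invariant (LTI) control under delay uncertainty were studied by Middleton and Miller [8], and in discrete time by Gaudette and Miller [9]. For networks, fragility is known for static high-order consensus laws as the network grows [10], and for harmonic agreement under transmission delays [11].

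This paper determines how much input delay a scale-free LTI protocol can tolerate when the delayed input is not measured. The answer depends on the network through its cycles. All agents use the same protocol, internal stability is required, and the edge weights are unknown. For agents as in [1] with $0<\omega_{\max}<\pi$, we prove the following.

- **On undirected networks, and on directed networks with cycles of length at most $c\geq2$, the threshold is $\pi$.** A protocol exists if $\bar\kappa\omega_{\max}<\pi$ (Theorem 1). None exists, of any order, if $\bar\kappa\omega_{\max}>\pi$ (Theorem 3). The protocol depends on $c$, but the threshold does not.
- **The threshold is caused by unequal delays inside a strongly connected component.** On the same networks with a common unknown delay, and on acyclic networks with non-uniform delays, every $\bar\kappa$ can be tolerated (Theorem 2).
- **On the set of all directed networks the tolerance is zero** (Theorem 4). So for these agents the actuator measurement in [1] cannot be removed by any redesign within this protocol class.

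The agents may have several inputs and outputs, Jordan blocks on the unit circle, and arbitrary zeros.

Several tools are borrowed. The protocol is built on coprime factorization [18]. The angle of a network defined below is a version of the Laplacian phase of [12], and its relation to cycle length is known in matrix theory [13] and for Markov chains [14]. Geometrically spaced poles are a standard means of obtaining a slowly varying frequency response [17]. We use them, together with the Crouzeix–Palencia theorem [15], to bring the sensitivity peak of the whole network arbitrarily close to one, uniformly in its size and weights.

### Notations and definitions

We write $\mathrm j=\sqrt{-1}$. The spectral radius is $\rho(\cdot)$, the adjugate is $\operatorname{adj}$, and the Kronecker product is $\otimes$. A matrix is Schur stable if its spectral radius is less than one. The symbol $w$ denotes both the one-step delay operator and the corresponding complex variable, so unstable modes correspond to $0<|w|\le1$. The numerical range of a matrix $T$ is $\{\langle Tx,x\rangle:\|x\|=1\}$.

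A weighted graph has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ is an edge from $j$ to $i$. It is undirected if $a_{ij}=a_{ji}$. We put $d_{in}(i)=\sum_ja_{ij}$. A *cycle* is a simple directed cycle, and a *component* is a strongly connected component.

## 2 Problem Formulation

The agents $i=1,\dots,N$ and the exosystem are
$$
\begin{aligned}
x_i(k+1)&=Ax_i(k)+Bu_i(k-\kappa_i), & y_i&=Cx_i,\\
x_r(k+1)&=Ax_r(k), & y_r&=Cx_r,
\end{aligned}\tag{1}
$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and unknown constant delays $\kappa_i\in\{0,\dots,\bar\kappa\}$.

**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $\rho(A)\le1$.

Let $\mathcal U$ be the set of eigenvalues of $A$ on the unit circle, and let $\nu_\mu$ be the algebraic multiplicity of $\mu\in\mathcal U$. Let $\omega_{\max}=\max_{\mu\in\mathcal U}|\arg\mu|\in[0,\pi]$, with $\omega_{\max}=0$ if $\mathcal U$ is empty. Thus $\omega_{\max}<\pi$ means that $-1$ is not an eigenvalue.

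A *network* is a weighted graph with a set of roots from which every node can be reached. Put $\iota_i=1$ for roots and $\iota_i=0$ otherwise. Agent $i$ receives
$$
\zeta_i=\frac{\sum_ja_{ij}(y_i-y_j)+\iota_i(y_i-y_r)}{2+d_{in}(i)},\qquad
\hat\zeta_i=\frac{\sum_ja_{ij}(\xi_i-\xi_j)+\iota_i\xi_i}{2+d_{in}(i)},
$$
where $\xi_j$ is generated by the protocol of agent $j$. With $\tilde x_i=x_i-x_r$, these relations read $\zeta=(L\otimes C)\tilde x$ and $\hat\zeta=(L\otimes I)\xi$. The matrix $\bar D=I-L=[\bar d_{ij}]$ is nonnegative, has row sums at most one, and is Schur stable [1]. The network with one agent has $L=\frac12$.

**Problem 1.** Given $(A,B,C)$, $\bar\kappa$ and a set $\mathbb G$ of networks, find one real finite-dimensional protocol
$$
\begin{aligned}
x_{c,i}(k+1)&=A_cx_{c,i}(k)+C_c\zeta_i(k)+D_c\hat\zeta_i(k),\\
u_i&=F_cx_{c,i},\qquad \xi_i=H_cx_{c,i},
\end{aligned}\tag{2}
$$
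such that $\tilde x_i(k)\to0$ and $x_{c,i}(k)\to0$ for every network in $\mathbb G$, all delays $\kappa_i\le\bar\kappa$, and all initial conditions.

**Remark 1.** The main difference from [1] is that (2) has no term $u_i(k-\kappa_i)$. We also leave the dimension of $\xi_i$ free. The protocols constructed in [1] are the same for all agents and are internally stabilizing, and we have made both properties part of the problem.

Order the nodes by components. Then $L$ is block triangular, and we call its diagonal blocks $L_0$ the *blocks* of the network. By the Perron–Frobenius theorem, each component carries positive numbers $p_i$, unique up to a common factor, such that
$$
\sum_{j\ne i}p_i\bar d_{ij}=\sum_{j\ne i}p_j\bar d_{ji},\tag{3}
$$
with sums over that component. Norms and numerical ranges on a component refer to the inner product $\langle x,y\rangle=\sum_ip_ix_i\bar y_i$. The norm of a diagonal matrix is then the largest modulus of its entries.

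**Definition 1.** For $0\le\alpha<\pi/2$, a network has *angle at most $\alpha$* if the numerical range of each block lies in the closed sector $\{|\arg\lambda|\le\alpha\}\cup\{0\}$. The set of these networks, of all sizes, is $\mathbb G_\alpha$.

## 3 Protocol Design

### 3.1 Structure of the protocol

Take a right coprime factorization over $\mathbb R[w]$,
$$
G(w):=wC(I-wA)^{-1}B=E(w)M(w)^{-1},\qquad XM+YE=I,\qquad M(0)=I,
$$
and let $d(w)=\prod_{\mu\in\mathcal U}(1-\mu w)^{\nu_\mu}$. By Assumption 1,
$$
\det M=d\,d_s,\qquad \det(I-wA)=d_h\det M,
$$
where the polynomials $d_s$ and $d_h$ have no zeros in $|w|\le1$.

Put $Z=YE$. We may assume that
$$
\text{every eigenvalue of }Z(\bar\mu)\text{ is }0\text{ or }1,\qquad\mu\in\mathcal U.\tag{4}
$$
To arrange this, let $\psi(t)=1-\prod_\tau(1-t/\tau)$, where $\tau$ runs over $1$ and the nonzero eigenvalues of all the matrices $Z(\bar\mu)$. This polynomial is real, and we can write $\psi=t\psi_1$ and $1-\psi=(1-t)\psi_2$. Replacing $(X,Y)$ by $(\psi_2(Z)X,\psi_1(Z)Y)$ preserves the Bézout identity and replaces $Z$ by $\psi(Z)$.

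Call a pair $f(w,\lambda)$, $g(w,\lambda)$ *admissible* if both are real polynomials in $w$ and $w\lambda$, both equal $1$ at $w=0$, they agree at $\lambda=0$, and $d$ divides $g$. For such a pair set
$$
S=g/f,\qquad a=g/d,\qquad b=d_s\,(f-g)/\lambda .
$$
Given also a real polynomial $r(w)$, the protocol is
$$
\begin{aligned}
\big[a(w,L)\otimes\operatorname{adj}M+L\,b(w,L)\otimes X\big]\,v&=-\big[b(w,L)\otimes Y\big]\zeta,\\
u_i&=r(w)v_i .
\end{aligned}\tag{5}
$$

This has the form (2), with matrices that do not depend on the network. Indeed, (5) expresses $v$ through finitely many signals
$$
w^hL^lv\quad(h\ge1,\ l\le h),\qquad w^hL^l\zeta\quad(h\ge1,\ l\le h-1).
$$
Agent $i$ stores $v_i$ and its own components of these signals, up to a sufficiently large $h$, and transmits $\xi_i=x_{c,i}$. The next value of each listed signal is $\zeta$, a stored signal, or $L$ applied to a stored signal. The last of these is supplied by $\hat\zeta$. The next value of $v$ is then a fixed linear combination of the updated signals.

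Our main choice has two parameters, an integer $J\ge1$ and a number $\varepsilon\in(0,1]$:
$$
S=\prod_{\mu\in\mathcal U}S_\mu^{\nu_\mu},\qquad
S_\mu(w,\lambda)=\frac1J\sum_{l=1}^J\frac{1-\mu w}{1-\mu w+2^{-l}\varepsilon\mu w\lambda}.\tag{6}
$$
Here $f=\prod_\mu\prod_l(1-\mu w+2^{-l}\varepsilon\mu w\lambda)^{\nu_\mu}$ and $g=fS$. This pair is admissible. It is real because $\mathcal U$ is closed under conjugation.

### 3.2 Non-uniform delays

**Theorem 1.** *Let Assumption 1 hold, let $\omega_{\max}<\pi$, and suppose that*
$$
\bar\kappa\,\omega_{\max}<\pi .
$$
*For every $\alpha\in[0,\pi/2)$ there are $r$, $J$ and $\varepsilon$, depending only on $(A,B,C)$, $\bar\kappa$ and $\alpha$, such that (5)–(6) solves Problem 1 on $\mathbb G_\alpha$. In particular, Problem 1 is solvable on each of the following sets:*

*(a) all undirected networks;*

*(b) all networks with no cycle longer than a given $c\ge2$;*

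*(c) all networks with at most a given number $N_0\ge3$ of agents.*

The proof uses four lemmas. Write $\Delta(w)=\operatorname{diag}\{r(w)w^{\kappa_i}\}$, and let $\Delta_0$ be its restriction to the component of a block $L_0$.

**Lemma 1.** *Let $(f,g)$ be admissible. Suppose that for every block $L_0$, every $0<|w|\le1$ and every eigenvalue $z$ of $Z(w)$, the matrices $f(w,L_0)$ and*
$$
\Omega=I+z\,\big(I-S(w,L_0)\big)\big(\Delta_0(w)-I\big)\tag{7}
$$
*are invertible. Then the closed loop formed by (1) and (5), in the error coordinates, is Schur stable.*

*Proof.* Consider a mode with eigenvalue $1/w$. Its stored signals are determined by $(\tilde x,v)$, so $(\tilde x,v)$ is a nonzero vector in the kernel of
$$
\begin{pmatrix}I\otimes(I-wA)&-w\Delta\otimes B\\ Lb\otimes YC& a\otimes\operatorname{adj}M+Lb\otimes X\end{pmatrix}.
$$
Take the Schur complement of the first block, multiply it on the right by $I\otimes M$, and use $XM=I-Z$. This gives, identically in $w$, the determinant
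$$
d_h^N\,d_s^{Nm}\,\det\big[f\otimes I+(f-g)(\Delta-I)\otimes Z\big],
$$
with $f$ and $g$ evaluated at $(w,L)$. Triangularize $Z(w)$ and use the block triangular form of $L$. The last determinant becomes the product of the numbers $\det f(w,L_0)\det\Omega$. Hence no mode has $0<|w|\le1$. ∎

**Lemma 2.** *Every block satisfies $\|I-L_0\|\le1$. Undirected networks and acyclic networks belong to $\mathbb G_0$. Networks with no cycle longer than $c$ belong to $\mathbb G_\alpha$ with $\alpha=\pi/2-\pi/c$.*

*Proof.* The matrix $\operatorname{diag}\{p_i\}(I-L_0)$ is nonnegative. By (3), its $i$th row sum and $i$th column sum are at most $p_i$. The norm bound follows from the Cauchy–Schwarz inequality.

In an undirected network we can take $p_i=2+d_{in}(i)$, and then $\operatorname{diag}\{p_i\}L_0$ is symmetric and positive semidefinite. In an acyclic network the blocks are positive scalars.

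In general, (3) says that the numbers $p_i\bar d_{ij}$ form a circulation. A circulation is a nonnegative combination of cycles, so
$$
\operatorname{diag}\{p_i\}L_0=\sum_\gamma\phi_\gamma(I_\gamma-P_\gamma)+\Lambda .
$$
Here $\phi_\gamma\ge0$, the matrix $\Lambda$ is diagonal and nonnegative, and $I_\gamma$ and $P_\gamma$ are the identity and the cyclic shift on the nodes of the cycle $\gamma$. Each $I_\gamma-P_\gamma$ is normal in the Euclidean inner product. Its nonzero eigenvalues $1-e^{2\pi\mathrm jl/|\gamma|}$ have arguments of modulus at most $\pi/2-\pi/|\gamma|$. So the quadratic form of each term takes values in the stated sector, which is a convex cone. ∎

**Lemma 3** (Crouzeix and Palencia [15]). *If a rational function $\varphi$ has no poles on the numerical range of a matrix $T$, then $\|\varphi(T)\|$ is at most $1+\sqrt2$ times the maximum of $|\varphi|$ on that range.*

**Lemma 4.** *Let $\alpha<\pi/2$ and $\eta>0$, and let $U$ be an open neighborhood of $\{\bar\mu:\mu\in\mathcal U\}$. There are $J$ and $\varepsilon$ such that (6) has the following properties, for every block $L_0$ of every network in $\mathbb G_\alpha$ and every $0<|w|\le1$:*

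*(i) $f(w,L_0)$ is invertible;*

*(ii) $\|S(w,L_0)\|\le1+\eta$;*

*(iii) every eigenvalue of $S(w,L_0)$ is within $\eta$ of the segment $[0,1]$;*

*(iv) $\|S(w,L_0)-I\|\le\eta$ if $w\notin U$.*

*Proof.* An eigenvalue $\lambda$ of $L_0$ has $|1-\lambda|<1$, and hence $|1-2^{-l}\varepsilon\lambda|<1$. This proves (i).

Since $S$ has at most $n$ factors, it suffices to prove (ii)–(iv) for one factor $S_\mu$, with a smaller $\eta$. Put $s=(\mu w)^{-1}-1$. Then
$$
S_\mu=\frac1J\sum_{l=1}^J\frac s{s+x_l},\qquad x_l=2^{-l}\varepsilon\lambda,\qquad \operatorname{Re}s\ge-\frac{|s|^2}2,\qquad|s|\ge|w-\bar\mu| .
$$
If $s=0$, then $S_\mu(w,L_0)=0$.

Let $\beta=(\pi/2-\alpha)/2$, and suppose $0<|s|\le2\sin\beta$. Then $|\arg s|\le\pi/2+\beta$. For $|\arg x|\le\alpha$ this gives
$$
|s+x|\ge\sin(\beta/2)\,(|s|+|x|),\qquad \big||s|+x\big|\ge(|s|+|x|)/\sqrt2 .
$$
Therefore
$$
\left|\frac s{s+x}-\frac{|s|}{|s|+x}\right|
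=\frac{|x|\,\big|s-|s|\big|}{|s+x|\,\big||s|+x\big|}
\le\frac{2\sqrt2}{\sin(\beta/2)}\min\left\{\frac{|x|}{|s|},\frac{|s|}{|x|}\right\}.\tag{8}
$$
Along the geometric sequence $x_1,\dots,x_J$ the minima sum to at most $4$, whatever the values of $\lambda$, $s$, $\varepsilon$ and $J$. Applying Lemma 3 to the whole sum gives
$$
\left\|S_\mu(w,L_0)-\frac1J\sum_{l=1}^J|s|\big(|s|I+2^{-l}\varepsilon L_0\big)^{-1}\right\|\le\frac{28}{J\sin(\beta/2)} .
$$
Each summand in the subtracted average is a contraction, because $\operatorname{Re}\langle L_0y,y\rangle\ge0$ for all $y$. So (ii) holds in this range of $s$ when $J$ is large.

The bound in (8) also holds with $|s|/(|s|+x)$ replaced by $|s|/(|s|+|x|)\in[0,1]$. Applying it at the eigenvalues of $L_0$ gives (iii) in the same range. Fix such a $J$.

If $|s|>2\sin\beta$, or if $w\notin U$, then $|s|$ is bounded below. Since $\|L_0\|\le2$, we have $\|S_\mu(w,L_0)-I\|=O(\varepsilon)$ uniformly in these cases. A small $\varepsilon$ completes the proof. ∎

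*Proof of Theorem 1.* By Lemma 2, each of the sets (a)–(c) lies in some $\mathbb G_\alpha$. We verify the hypothesis of Lemma 1 in three steps.

**Step 1: choice of $r$.** Fix $\varrho$ with $\varrho\cos(\bar\kappa\omega_{\max}/2)>\frac12$. Choose a real polynomial $r$ such that
$$
r(\bar\mu)=\varrho\,e^{\mathrm j\omega\bar\kappa/2}\qquad\text{for every }\mu=e^{\mathrm j\omega}\in\mathcal U,\ |\omega|<\pi .
$$
This is possible because the data are conjugate symmetric. Each number $\delta=r(\bar\mu)\bar\mu^\kappa$ with $0\le\kappa\le\bar\kappa$ then has real part greater than $\frac12$. There are finitely many such numbers, so $|1-1/\delta|\le\theta$ for some $\theta<1$. Fix $\eta_0>0$ with $\theta(1+\eta_0)<1$.

**Step 2: $w$ near $\bar\mu$.** Let $S$ be any matrix with $\|S\|\le1+\eta_0$. In (7), put this matrix in place of $S(w,L_0)$, put $\Delta_0=\Delta_0(\bar\mu)$, and let $z$ be $0$ or $1$. The result is, respectively,
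$$
I\qquad\text{or}\qquad\big(I-S(I-\Delta_0^{-1})\big)\Delta_0 .
$$
Both matrices have inverses of norm at most $2/(1-\theta(1+\eta_0))$.

As $w\to\bar\mu$, the eigenvalues of $Z(w)$ approach $\{0,1\}$ by (4). Also $\|\Delta_0(w)-\Delta_0(\bar\mu)\|\to0$, uniformly over networks and delays. Hence the points $\bar\mu$ have a neighborhood $U$, independent of the network, the delays, $J$ and $\varepsilon$, such that $\Omega$ is invertible whenever $w\in U$ and $\|S(w,L_0)\|\le1+\eta_0$.

**Step 3: the remaining $w$.** On $|w|\le1$, the product $|z|\,\|\Delta_0(w)-I\|$ is bounded by a constant $K$ that does not depend on the network. Apply Lemma 4 with this $U$ and with $\eta\le\eta_0$, $\eta K<1$. For $w\in U$, property (ii) and Step 2 show that $\Omega$ is invertible. For $w\notin U$, property (iv) gives $\|\Omega-I\|<1$. Lemma 1 now applies. ∎

### 3.3 Delays that agree on each component

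**Theorem 2.** *Let Assumption 1 hold and let $\omega_{\max}<\pi$. For every $\bar\kappa$ and every $\alpha\in[0,\pi/2)$, there is a protocol (5)–(6) that makes the closed loop Schur stable on every network in $\mathbb G_\alpha$, for all delays $\kappa_i\le\bar\kappa$ that are equal within each component. In particular, Problem 1 is solvable on the set of acyclic networks for every $\bar\kappa$.*

*Proof.* Choose a real $r$ such that no number $r(\bar\mu)\bar\mu^\kappa$ with $\mu\in\mathcal U$ and $\kappa\le\bar\kappa$ lies in $(-\infty,0]$. For $\mu=1$ take $r(1)=1$. For non-real $\mu$, only finitely many directions of $r(\bar\mu)$ are excluded.

Now $\Delta_0=\delta I$ with $\delta=r(w)w^\kappa$. The eigenvalues of $\Omega$ are
$$
1+z(1-\sigma)(\delta-1),
$$
where $\sigma$ runs over the eigenvalues of $S(w,L_0)$. If $w=\bar\mu$, $z\in\{0,1\}$ and $\sigma\in[0,1]$, this number lies on the segment from $1$ to $\delta$, so it is nonzero. By compactness it remains nonzero for $w$ in a neighborhood $U$ of the points $\bar\mu$ and $\sigma$ near $[0,1]$. Use Lemma 4(iii) on $U$, and use Lemma 4(iv) outside $U$ as in Step 3 above. ∎

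## 4 Limits on the Delay Tolerance

In this section (2) is an arbitrary protocol. Define
$$
P(w,\delta)=\det\begin{pmatrix}I-wA&-w\delta BF_c\\-\frac w2C_cC&I-wA_c-\frac w2D_c\end{pmatrix}.
$$
Then $P(0,\delta)=1$, and $P(\bar\mu,0)=0$ for $\mu\in\mathcal U$. Stability of the one-agent network means that
$$
P(w,w^\kappa)\ne0\qquad\text{for }|w|\le1,\ 0\le\kappa\le\bar\kappa.\tag{9}
$$
We will use repeatedly that a limit of Schur stable matrices of fixed size has no eigenvalue outside the closed unit disc.

### 4.1 The threshold $\pi$ is exact

**Theorem 3.** *Let Assumption 1 hold, let $0<\omega_{\max}<\pi$, and suppose that $\bar\kappa\omega_{\max}>\pi$. Then Problem 1 is not solvable on any of the sets (a)–(c) of Theorem 1, or on any $\mathbb G_\alpha$. It is already unsolvable on the complete graphs of all sizes with one root and an arbitrary common edge weight.*

*Proof.* Suppose that a protocol exists. Each of these sets contains the one-agent network, so (9) holds.

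**Step 1: the network mixes two delays.** Fix $\kappa,\kappa'\le\bar\kappa$ and $t\in(0,1)$. Consider two agents with delays $\kappa$ and $\kappa'$, coupled by
$$
L_t=\frac12\begin{pmatrix}t&-t\\-(1-t)&1-t\end{pmatrix}=\frac12\,e\,(1,\ -1),\qquad e=\begin{pmatrix}t\\t-1\end{pmatrix}.
$$
We claim that this closed loop has no eigenvalue outside the closed unit disc.

For the sets (b) and (c), join two agents in a cycle with normalized weights $t/2$ and $(1-t)/2$. Feed one of them from a third agent, the root, through a weight that tends to zero. The block of the pair tends to $L_t$.

For complete graphs, use weights $2/N$ and one root. Split the other agents into two groups with delays $\kappa$ and $\kappa'$, in proportions tending to $1-t$ and $t$. The states that are constant on each group form an invariant subspace of fixed dimension. As $N\to\infty$, the influence of the root on the groups tends to zero. The restriction to this subspace therefore tends to a block triangular system, one block of which is the closed loop for $L_t$. Complete graphs are undirected, so this also covers (a) and $\mathbb G_\alpha$.

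We deduce that
$$
P\big(w,\ tw^\kappa+(1-t)w^{\kappa'}\big)\ne0\qquad\text{for }|w|<1,\ 0\le t\le1.\tag{10}
$$
The cases $w=0$ and $t\in\{0,1\}$ are already known. Otherwise, suppose that $(x,x_c)$ is a nonzero kernel vector of the matrix defining $P$. Since $I-wA$ is invertible, $x_c\ne0$. Give the pair the protocol state $e\otimes x_c$ and the agent state
$$
\operatorname{diag}\{w^\kappa,w^{\kappa'}\}\,e\otimes w(I-wA)^{-1}BF_cx_c .
$$
Then $\zeta=\frac12e\otimes Cx$ and $\hat\zeta=\frac12e\otimes H_cx_c$. So this is a mode with eigenvalue $1/w$, which contradicts the claim.

**Step 2: a winding number.** Let $\mu=e^{\mathrm j\omega_{\max}}$, and let $h\le\bar\kappa$ be the least integer with $h\omega_{\max}>\pi$. Then $h\omega_{\max}<2\pi$. Let $\Gamma_w$ be the closed polygon with successive vertices $1,w,\dots,w^h$. At $w=\bar\mu$ the vertices lie in order on the unit circle, with all gaps smaller than $\pi$. Thus $\Gamma_{\bar\mu}$ is a convex polygon with $0$ in its interior.

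By (10), the winding number of $P(w,\cdot)$ along $\Gamma_w$ is defined and constant for $|w|<1$. It is zero, because $P(0,\cdot)=1$.

On the other hand, $P(\bar\mu,\cdot)$ vanishes at $0$, and it is not identically zero by (9). For $w$ near $\bar\mu$, the polygon $\Gamma_w$ is still convex and encloses a zero of $P(w,\cdot)$. By the argument principle, the winding number is nonzero. This is a contradiction. ∎

### 4.2 Cycles of unbounded length

**Theorem 4.** *Let Assumption 1 hold and let $\bar\kappa\ge1$. Problem 1 is solvable on the set of all networks if and only if $\omega_{\max}=0$.*

The necessity proof uses two lemmas. A *word* in two matrices is a nonempty product of them, and an *average* is a finite convex combination of words. The first lemma is a standard fact about matrix semigroups; see [19].

**Lemma 5.** *Suppose that all words in $T_0,T_1\in\mathbb C^{q\times q}$ have spectral radius at most one. Then there is a pair $T_0',T_1'$ whose words have Euclidean operator norm at most $\sqrt q$, such that every polynomial in $(T_0',T_1')$ has the same characteristic polynomial as the corresponding polynomial in $(T_0,T_1)$. In particular, all averages have spectral radius at most one.*

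*Proof.* Bring the pair to block triangular form with irreducible diagonal blocks, and delete the off-diagonal blocks. By Burnside's theorem, the identity and the words span the full matrix algebra of each diagonal block. Traces of products of words are bounded, so the words are bounded. Both matrices are therefore contractions in the norm $\sup_W\|Wx\|$, where $W$ runs over the words and the identity. By John's theorem, after a change of basis this norm is Euclidean up to a factor $\sqrt q$. ∎

**Lemma 6.** *Let $W(w)$ be a square rational matrix with no poles in $|w|\le1$, with $W(0)=0$ and with $\rho(W(w))\le1$ there. Put $w=\bar\mu e^{-s}$, where $|\mu|=1$. Every eigenvalue branch that tends to $1$ as $s\to0$ has the form $1-\tau s+o(s)$ with $\tau>0$. Hence the order of $\det(I-W)$ at $\bar\mu$ equals the algebraic multiplicity of $1$ as an eigenvalue of $W(\bar\mu)$.*

*Proof.* Since $\det(I-W)\not\equiv0$, the Puiseux expansion of the branch begins $1-\tau s^\gamma$, with $\tau\ne0$ and $\gamma>0$ rational. All determinations of $s^\gamma$ occur among the conjugate branches. Each of them must satisfy $\operatorname{Re}(\tau s^\gamma)\ge0$ for $\operatorname{Re}s>0$. If $\gamma$ were not an integer, the determinations would sum to zero. Each would then be purely imaginary on an open set, which is impossible. So $\gamma$ is an integer, and the inequality forces $\gamma=1$ and $\tau>0$. ∎

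*Proof of Theorem 4, necessity.* Suppose that a protocol exists and that $\mu\in\mathcal U$, $\mu\ne1$. We use only the delays $0$ and $1$. Let $n_c\ge0$ be the algebraic multiplicity of $\mu$ in $A_c$, and put $n_0=n_c+\nu_\mu$. We will derive the contradiction $n_0\le n_c$.

**Step 1: rings.** Take a directed ring with weights $2$, fed by an extra root through a weight that tends to zero. In the limit, agent $i$ receives $\frac12(\chi_i-\chi_{i-1})$, where $\chi_i=(C\tilde x_i,\xi_i)$ has some dimension $q$. Therefore $\chi_i=T_{\kappa_i}(w)\chi_{i-1}$, where
$$
T_\kappa=I-R_\kappa^{-1},\qquad
R_\kappa=I-\frac w2\begin{pmatrix}w^\kappa G F_c\\H_c\end{pmatrix}(I-wA_c)^{-1}\begin{pmatrix}C_c&D_c\end{pmatrix}.
$$
The matrix $T_\kappa$ is a transfer matrix of the stable one-agent loop. So it has no poles in $|w|\le1$, and $T_\kappa(0)=0$. Moreover,
$$
\det(I-T_\kappa)=\frac{\det(I-wA)\det(I-wA_c)}{P(w,w^\kappa)}
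$$
has a zero of order exactly $n_0$ at $\bar\mu$.

Let $W$ be a word in $T_0,T_1$. For $0<|w|<1$, no eigenvalue of $W(w)$ is a root of unity. Otherwise a ring that repeats the delay pattern of $W$ would have a mode with eigenvalue $1/w$. The set of all nonzero eigenvalues of the matrices $W(w)$, $|w|<1$, is open, by Rouché's theorem applied to $\det(zI-W(\cdot))\not\equiv0$. It therefore misses the unit circle. Since $W(0)=0$, continuity gives $\rho(W(w))\le1$ for $|w|\le1$. By Lemma 5 the same holds for averages.

**Step 2: the eigenvalue $1$ of an average.** We have
$$
R_0(I-T_0)=I,\qquad R_0(I-T_1)=I-T_1+\operatorname{diag}\{w^{-1}I,I\}\,T_1 .
$$
Both are analytic at $\bar\mu$. The identity $I-T_\kappa W=(I-T_\kappa)W+(I-W)$ then shows, by induction and linearity, that $R_0(I-W)$ is analytic at $\bar\mu$ for every average $W$. So $\det(I-W)$ has order at least $n_0$ there. By Lemma 6,
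$$
\text{every average }W(\bar\mu)\text{ has the eigenvalue }1\text{ with multiplicity at least }n_0.\tag{11}
$$
For $T_\kappa(\bar\mu)$ itself the multiplicity is exactly $n_0$. Lemma 6 also shows that, as $s\to0$ with $w=\bar\mu e^{-s}$, exactly $n_0$ eigenvalues of $sR_\kappa$ have positive limits and the others tend to zero.

**Step 3: a limit at $\bar\mu$.** For large $l$, put $s_l=\mathrm j/l$ and $w_l=\bar\mu e^{-s_l}$. Apply Lemma 5 to the pair $T_\kappa(w_l)$, and call the result $T_{\kappa,l}$. Put
$$
R_{\kappa,l}=(I-T_{\kappa,l})^{-1},\qquad V_{\kappa,l}=s_lR_{\kappa,l}.
$$
For $x>0$,
$$
I-(I+xR_{\kappa,l})^{-1}=\sum_{h\ge0}\frac x{(1+x)^{h+1}}\,T_{\kappa,l}^h .\tag{12}
$$
The coefficients sum to one. So for fixed $l$, every product of matrices (12) has norm at most $\sqrt q$.

The sequences $V_{\kappa,l}$ are bounded. If one were not, then, since its eigenvalues are bounded, a subsequence of $R_{\kappa,l}/\|R_{\kappa,l}\|$ would tend to a nonzero nilpotent matrix $Q$. By (12), $(I+xQ)^{-1}$ would be bounded for $x>0$. But it is a nonconstant polynomial in $x$.

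Pass to a subsequence along which $T_{\kappa,l}\to T_{\kappa,\infty}$ and $V_{\kappa,l}\to V_\kappa$. Words in the matrices $T_{\kappa,\infty}$ have norm at most $\sqrt q$. Hence the limits
$$
\Pi_\kappa=\lim_{h\to\infty}\frac1h\sum_{i=1}^hT_{\kappa,\infty}^i
$$
exist, are projections of rank $n_0$, and have bounded products.

Since $(I-T_{\kappa,\infty})V_\kappa=V_\kappa(I-T_{\kappa,\infty})=0$, we have $V_\kappa=\Pi_\kappa V_\kappa\Pi_\kappa$. By Step 2, $V_\kappa$ has $n_0$ positive eigenvalues, and the rest are zero. Taking $x=|s_l|/t$ in (12) and passing to the limit shows that all products of the matrices
$$
V_\kappa(V_\kappa+\mathrm jtI)^{-1},\qquad t>0,\quad\kappa=0,1,\tag{13}
$$
have norm at most $\sqrt q$.

**Step 4: a common inner product.** By (11), $\Pi_0\Pi_1$ has the eigenvalue $1$ with multiplicity at least $n_0$. Its powers are bounded, so it acts as the identity on the range of $\Pi_0$.

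Write $\Pi_0=\Phi_0\Psi_0$ with $\Psi_0\Phi_0=I_{n_0}$, and put $\Phi_1=\Pi_1\Phi_0$ and $\Psi_1=\Psi_0\Pi_1$. Then
$$
\Psi_\kappa\Phi_{\kappa'}=I_{n_0}\qquad\text{for all }\kappa,\kappa'\in\{0,1\},\tag{14}
$$
and comparing ranks gives $\Pi_1=\Phi_1\Psi_1$. Thus $V_\kappa=\Phi_\kappa\hat V_\kappa\Psi_\kappa$, where $\hat V_\kappa$ is an $n_0\times n_0$ matrix with positive eigenvalues.

By (13) and (14), all products of the matrices $(I+\mathrm jt\hat V_\kappa^{-1})^{-1}$ are uniformly bounded. Taking limits, so are all products of the matrices $\exp(-\mathrm jt\hat V_\kappa^{-1})$ with $t\ge0$. The latter have determinants of modulus one. Their products therefore have as closure a compact subsemigroup of $GL_{n_0}(\mathbb C)$. Such a semigroup is a group, and it preserves an inner product. In this inner product both $\hat V_0$ and $\hat V_1$ are self-adjoint, and hence positive definite.

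Since $\bar\mu$ is not a positive real number, $\hat V_1-\bar\mu\hat V_0$ is invertible. By (14), its positive powers have the same traces as those of $V_1-\bar\mu V_0$. So $V_1-\bar\mu V_0$ has exactly $n_0$ nonzero eigenvalues.

**Step 5: counting poles.** The agent model cancels in the combination
$$
R_1-wR_0=(1-w)\left[I-\frac w2\begin{pmatrix}0\\H_c\end{pmatrix}(I-wA_c)^{-1}\begin{pmatrix}C_c&D_c\end{pmatrix}\right].
$$
By a Schur complement, $\det(I-wA_c)\det\big(I+x(R_1-wR_0)\big)$ is a polynomial in $(w,x)$. So the $h$th elementary symmetric function of the eigenvalues of $s(R_1-wR_0)$ is $O(|s|^{h-n_c})$. It tends to zero when $h>n_c$.

Along the sequence $s_l$, these functions converge to those of $V_1-\bar\mu V_0$. This matrix therefore has at most $n_c$ nonzero eigenvalues. With Step 4 we get $n_0\le n_c$, a contradiction.

*Sufficiency.* If $\mathcal U$ is empty, take $u_i=0$. Otherwise $\mathcal U=\{1\}$. Put $\nu=\nu_1$, and use (5) with
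$$
r=1,\qquad g=(1-w)^\nu,\qquad f=\prod_{l=1}^\nu(1-w+l\varepsilon w\lambda),\qquad 0<\nu\varepsilon\le\tfrac12 .
$$
This product form is that of serial consensus; see [16]. As before, $f(w,L_0)$ is invertible. With $s=w^{-1}-1$, partial fractions give
$$
I-S(w,L_0)=\sum_{l=1}^\nu c_l\,\varepsilon_lL_0(sI+\varepsilon_lL_0)^{-1},\qquad\varepsilon_l=l\varepsilon,
$$
where the $c_l$ depend only on $\nu$.

Let $s\ne0$. We have $\|I-L_0\|\le1$ and $|s+\varepsilon_l|^2-\varepsilon_l^2\ge|s|^2/2$. Hence
$$
\|(sI+\varepsilon_lL_0)^{-1}\|\le\frac1{|s+\varepsilon_l|-\varepsilon_l}\le\frac{2(|s|+2\varepsilon_l)}{|s|^2}.
$$
It follows that $\|\varepsilon_lL_0(sI+\varepsilon_lL_0)^{-1}\|\le12\varepsilon_l/|s|$. For $|s|\ge\varepsilon_l$ this uses $\|L_0\|\le2$. For $|s|<\varepsilon_l$, write the matrix as $I-s(sI+\varepsilon_lL_0)^{-1}$.

Since $\|\Delta_0-I\|\le\bar\kappa|s|$, we get $\|\Omega-I\|=O(\varepsilon)$ uniformly over all networks and delays. At $s=0$ we have $\Omega=I$. Lemma 1 applies for small $\varepsilon$. ∎

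## 5 Example

Take the agent used in [1],
$$
A=\begin{pmatrix}1/2&1&1\\0&\sqrt3/2&-1/2\\0&1/2&\sqrt3/2\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\\0\end{pmatrix},\qquad C=\begin{pmatrix}1&0&0\end{pmatrix},
$$
for which $\omega_{\max}=\pi/6$. The result of [1] covers $\bar\kappa\le2$ on all networks, with the delayed input measured. Without that measurement, Theorems 1–4 give the following.

| Set of networks | Problem 1 is solvable | Problem 1 is not solvable |
|---|---|---|
| Acyclic | every $\bar\kappa$ | – |
| Undirected | $\bar\kappa\le5$ | $\bar\kappa\ge7$ |
| Cycles of length at most $c$, for any given $c\ge2$ | $\bar\kappa\le5$ | $\bar\kappa\ge7$ |
| All networks | $\bar\kappa=0$, by [1] | $\bar\kappa\ge1$ |

For $\bar\kappa=5$ one can take $r(w)=4(1-w)$. Indeed, with $\mu=e^{\mathrm j\pi/6}$ and $0\le\kappa\le5$,
$$
\operatorname{Re}\big(r(\bar\mu)\bar\mu^\kappa\big)=4\Big(\cos\frac{\kappa\pi}6-\cos\frac{(\kappa+1)\pi}6\Big)\ge4-2\sqrt3>\frac12 .
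$$

The value $\bar\kappa=6$ is the borderline case $\bar\kappa\omega_{\max}=\pi$, which our theorems do not decide. That case arises only when $\pi/\omega_{\max}$ is an integer. For every other agent satisfying Assumption 1 with $0<\omega_{\max}<\pi$, the largest tolerable delay bound on each of the sets (a)–(c) is exactly $\lfloor\pi/\omega_{\max}\rfloor$.
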